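# Hyperplane Arrangements Mapping $n$-Cubes into Small Hamming Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden layer of $l$ threshold units maps the $n$-cube into the $l$-cube. We ask how many units are needed for an arbitrary Boolean function if the image has to lie in a Hamming ball of radius $r$, that is, if at most $r$ units may be active at once. The answer is $2^{n-1}$ for $r=1$, and it has order $2^n/(n\log_2 r)$ for $2\le r\le 2^n$. If $r\to\infty$ and $\log_2 r\le n^{1-\delta}$ for a fixed $\delta>0$, it is $(1+o(1))\,2^n/(n\log_2 r)$.

**Keywords:** threshold networks, hypercube, hyperplane arrangements, sparse activity, covering codes

## 1 Introduction

A network with one hidden layer of threshold units can realize any Boolean function on $n$ inputs, provided the layer is wide enough. Wenzel, Ay and Pasemann [9] study this layer as a map between two cubes and give two general constructions. The first cuts off single vertices and uses at most $2^{n-1}$ units. The second cuts off parts of Hamming balls of radius one and uses at most $3\cdot 2^n/(n+2)$ units.

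Fewer units suffice. Closing a gap left in [1], Johnston [4] proved that every vertex set is the intersection of the cube with a union of $O(2^n/n^2)$ hyperplanes. By [9, Proposition 3.8] this gives networks of width $O(2^n/n^2)$, the order required by the usual counting argument.

The constructions of [9] have another property, however. The first maps the whole $n$-cube into a Hamming ball of radius one. Once overlaps are trimmed, the second maps it into a ball of radius two. Are they optimal among maps with such a concentrated image? And how does the necessary width fall when the radius $r$ is allowed to grow?

The radius is the largest number of simultaneously active units. Uchizawa, Douglas and Maass [7] introduced the number of active units as a measure of the energy of a threshold circuit, and trade-offs between size and energy are known for particular functions, see e.g. [8]. We know of no earlier determination of the trade-off for arbitrary functions and one hidden layer.

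Section 2 states the problem and treats the radii one and two. In Section 3 we construct networks of width $O(2^n/(n\log r))$ for all $2\le r\le2^n$, with leading constant $1+o(1)$ when $r\to\infty$ and $\log r\le n^{1-\delta}$. Section 4 gives matching lower bounds. These hold for almost all functions, even if only the mean number of active units is restricted. Consequences and open questions are collected in the last section.

## 2 Statement of the Problem and Elementary Cases

**Conventions.** Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. We put $W_n=\{0,1\}^n$, which differs from [9] by an affine change of coordinates. Addition modulo 2 is written $\oplus$, and $e_i$ is the $i$-th unit vector.

An *$l$-arrangement* $\mathcal H=(H_1,\dots,H_l)$ consists of oriented affine hyperplanes missing $W_n$. The sets $T_i=W_n\cap H_i^+$ are its *caps*. Every set $\{x\in W_n:f(x)>0\}$ with $f$ affine is a cap, including $\emptyset$ and $W_n$. Put
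$$\varphi(\mathcal H,x)=(1_{T_1}(x),\dots,1_{T_l}(x))\in W_l .$$
The arrangement *separates* $C\subseteq W_n$ if the images of $C$ and $W_n\setminus C$ lie strictly on opposite sides of a hyperplane in $\mathbb R^l$. This holds in particular if $1_C$ is a linear combination of $1,1_{T_1},\dots,1_{T_l}$. We then call the separation *centered*; it is a centered image separation in the sense of [9, Definition 3.1].

**Definition 2.1** The *activity* of $\mathcal H$ is $\max_x|\{i:x\in T_i\}|$, and its *mean activity* is $2^{-n}\sum_i|T_i|$. Let $h(C,r)$ be the least $l$ such that some $l$-arrangement of activity at most $r$ separates $C$. Define $\bar h(C,r)$ likewise with mean activity. Both numbers are $0$ for $C=\emptyset$ and $C=W_n$. Finally,
$$h_n(r)=\max_{C\subseteq W_n}h(C,r).$$

**Remarks.**

(i) Reversing a hyperplane reflects $W_l$ and does not affect separation. Hence $h(C,r)$ is also the least size of a separating arrangement whose image lies in *some* Hamming ball of radius $r$. Clearly $\bar h(C,r)\le h(C,r)$.

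(ii) After reflecting suitable coordinates, a cap has the form $\{x:\langle w,x\rangle<\theta\}$ with all $w_j\ge0$. If vertices are read as subsets of $[n]$, it is then closed under taking subsets.

**Definition 2.2** The *star* with center $a\in W_n$ and direction set $I\subseteq[n]$ is $X=\{a\oplus e_i:i\in I\}$. It is *full* if $I=[n]$. We put
$$d_X(x)=\sum_{i\in I}|x_i-a_i|+2\sum_{i\notin I}|x_i-a_i| .$$

On $W_n$ the function $d_X$ is affine and integer valued. It vanishes only at $a$, equals $1$ exactly on $X$, and is at least the Hamming distance from $a$. In particular, $X\cup\{a\}$ is a cap.

**Proposition 2.3** *We have $h_n(1)=2^{n-1}$.*

*Proof.* For the upper bound, cut off the vertices of the smaller class one by one, as in [9, Theorem 3.6].

Now let an $l$-arrangement of activity at most one separate the two parity classes. All vertices of a cap have the same image, hence the same parity. By Remark (ii), a cap with more than one vertex contains an edge, so each cap has at most one vertex. The vertices outside all caps also have a common image, so there are at most $2^{n-1}$ of them. Thus $l\ge2^{n-1}$. $\square$

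The next statement is the construction of [9, Theorem 3.16], with its balls trimmed so that they are disjoint.

**Proposition 2.4** *Every $C\subseteq W_n$ has a centered separation of activity at most $2$ with at most $3\cdot2^n/(n+2)$ hyperplanes.*

*Proof.* Let $s=\lfloor\log(n+1)\rfloor$. The Hamming code on the first $2^s-1$ coordinates partitions $W_n$ into $2^{n-s}\le2^{n+1}/(n+2)$ sets $F$, each a star together with its center. If the center is in $C$, then $F\cap C$ is a cap. Otherwise $F\cap C$ is the difference of the caps $F$ and $F\setminus C$. Passing to the complement of $C$ if necessary, the second case occurs for at most half of the sets $F$. $\square$

## 3 Separations with Few Active Units

We shall cut the cube into products of stars and subcubes and treat each product by its own hyperplanes.

**Lemma 3.1**

*(i) If $N$ is a power of $2$, then $W_N$ is a disjoint union of $2^N/N$ full stars.*

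*(ii) As $N\to\infty$, the set $W_N$ is a disjoint union of at most $(1+o(1))2^N/N$ stars with distinct centers.*

*Proof.* (i) Index the coordinates by the vectors $i\in\mathbb F_2^{\log N}$. Every vertex has exactly one neighbour in the kernel of $x\mapsto\sum_i x_i\,i$. Take the kernel as the set of centers.

(ii) Kabatyanskii and Panchenko [5] proved that $W_{N-1}$ can be covered by $(1+o(1))2^{N-1}/N$ Hamming balls of radius one. If $D$ is the set of their centers, every vertex of $W_N$ has a neighbour in $D\times\{0,1\}$. Assign each vertex to one such neighbour. $\square$

**Lemma 3.2** *Let $X\subseteq W_N$ and $Z\subseteq W_B$ be stars with centers $a$ and $a'$, and let $t\ge0$. There is a cap $U$ in $W_N\times W_t\times W_B$, disjoint from $X\times W_t\times Z$, with the following property. For every linear form $\lambda$ on $\mathbb R^t$ and all functions $\theta:X\to\mathbb R$ and $\mu:Z\to\mathbb R$, the set*
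$$U\cup\{(x,y,z)\in X\times W_t\times Z:\ \lambda(y)+\mu(z)>\theta(x)\}\tag{3.1}$$
*is a cap. At each point of this cap, $x\in X\cup\{a\}$ and $z$ has distance at most $2$ from $a'$.*

*Proof.* Put $d=3d_X(x)+2d_Z(z)$ and $U=\{d<5\}$. We have $d=5$ exactly on $X\times W_t\times Z$, and $d\le5$ implies $d_X\le1$ and $d_Z\le2$. Stars are affinely independent, so $\theta$ and $\mu$ extend to affine functions. For large $A$, the set (3.1) is $\{A(5-d)+\lambda+\mu-\theta>0\}$. $\square$

Thus one hyperplane has an independent threshold for every $x\in X$, and $X$ may have nearly $n$ points. Our aim is to make each threshold responsible for about $\log r$ values of $1_C$.

As in Lupanov's method [6], we cut the truth table into short blocks. The threshold will select a block, on which the hyperplane then writes a binary word. All $x\in X$ must share the same hyperplanes, although they may require quite different words. We therefore let the word depend on the selected block.

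Let $g,p,u,s$ be positive integers and $0<\eta\le\frac14$, and assume
$$g\exp(-2^{u-p})\le\eta,\qquad \eta^2\,2^s\ge2gu+1.\tag{3.2}$$
The first inequality implies $p\le u$. Put $t=s+gu$, and write $v\in W_t$ as $(v_0,v_1,\dots,v_g)$ with $v_0\in W_s$ and $v_1,\dots,v_g\in W_u$. A *table* $\tau$ is a $g$-tuple of maps $\tau_j:W_u\to W_p$. It assigns to $v$ the word
$$\tau(v)=(\tau_1(v_1),\dots,\tau_g(v_g))\in (W_p)^g,$$
which does not depend on $v_0$.

**Lemma 3.3** *Assume (3.2) and put $M=\lceil(1+4\eta)2^t\rceil$. There are tables $\tau^1,\dots,\tau^M$ such that every map $w:W_t\to (W_p)^g$ admits an injection $\sigma:W_t\to[M]$ with*
$$\tau^{\sigma(v)}(v)=w(v)\quad\text{for all }v\in W_t .$$

*Proof.* Put $P=2^p$, $Q=2^u$ and $\kappa=1-\exp(-Q/P)$. A *request* is a set $J\subseteq (W_u)^g$ together with a map $w:J\to (W_p)^g$. A table *meets* the request if $\tau(v)=w(v)$ for some $v\in J$. We claim that a uniformly random table satisfies
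$$\Pr[\tau\text{ meets }(J,w)]\ge\kappa^g|J|/Q^g.\tag{3.3}$$

We use induction on $g$, the case $g=0$ being trivial. Choose $\tau_g$ first. Say that $v'\in (W_u)^{g-1}$ *survives* if it has an extension $v=(v',v_g)\in J$ with $\tau_g(v_g)=w(v)_g$. If $v'$ has $k$ extensions in $J$, then $k\le Q$, and by concavity $v'$ survives with probability
$$1-(1-1/P)^k\ge1-\exp(-k/P)\ge\kappa k/Q .$$
The expected number of survivors is therefore at least $\kappa|J|/Q$. For each survivor, choose one extension witnessing its survival and keep the first $g-1$ components of its word. This defines a request which is independent of $\tau_1,\dots,\tau_{g-1}$. Applying the induction hypothesis to it gives (3.3).

Now choose $M$ tables independently, and fix a request with $|J|=j\ge1$. By (3.2), $\kappa^g\ge1-\eta$. Hence the number of tables meeting the request is binomial with mean
$$E\ge(1-\eta)(1+4\eta)2^sj\ge(1+2\eta)2^sj.$$
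By Chernoff's inequality, this number is smaller than $2^sj$ with probability at most
$$\exp\Big(-\frac{(E-2^sj)^2}{2E}\Big)\le\exp(-\eta^22^sj)\le\exp(-(2gu+1)j).$$
There are at most $(PQ)^{gj}\le\exp(2guj)$ requests with $|J|=j$, and $\sum_{j\ge1}\exp(-j)<1$. So we can fix a list of $M$ tables in which every request $(J,w)$ is met at least $2^s|J|$ times.

Let $w:W_t\to (W_p)^g$ and $V\subseteq W_t$. Deleting $v_0$ maps $V$ onto a set $J$ with $2^s|J|\ge|V|$. Choosing one point of $V$ above each point of $J$ gives a request. Hence at least $|V|$ members of the list agree with $w$ somewhere on $V$. Hall's marriage theorem yields $\sigma$. $\square$

Next we realize these tables by functions of the kind allowed in Lemma 3.2.

**Proposition 3.4** *Assume (3.2), and put $B=gp\,2^u$, $Y=W_t\times[B]$ and $m=2^uM$. There are functions $R,f_1,\dots,f_m$ on $Y$, where $f_i(y,k)=\lambda(y)+\mu_i(k)$ with $\lambda$ linear, such that every $D\subseteq Y$ admits thresholds $\theta_1,\dots,\theta_m$ with*
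$$\sum_{i=1}^m1_{\{f_i>\theta_i\}}=1_D+R.\tag{3.4}$$

*Proof.* Identify $[B]$ with the set of triples $k=(j,q,c)\in[g]\times W_u\times[p]$. For $o\in W_u$ define $\Phi_o:Y\to\{-1,0,1,2\}^t$ as follows: $\Phi_o(y,k)$ is obtained from $y$ by adding, over the integers, the vector
$$2(q\oplus o)-(1,\dots,1)\in\{-1,1\}^u$$
to the component $y_j$.

The result lies in $W_t$ if and only if $y_j$ is the bitwise complement of $q\oplus o$. In that case its $j$-th component is $q\oplus o$. For each $(y,k)$ this happens for exactly one $o$. Consequently the *blocks*
$$Y_{o,v}=\Phi_o^{-1}(v),\qquad o\in W_u,\ v\in W_t,$$
partition $Y$. The block $Y_{o,v}$ has exactly one point for each $(j,c)\in[g]\times[p]$. At this point $k=(j,v_j\oplus o,c)$, and $y$ is $v$ with $v_j$ complemented. We use this indexing to identify the subsets of a block with the words in $(W_p)^g$.

The integer form $L(v)=\sum_{\nu=1}^t4^\nu v^{(\nu)}$, where $v^{(\nu)}$ is the $\nu$-th coordinate, is injective on $\{-1,0,1,2\}^t$. For each $o\in W_u$ and each of the $M$ tables $\tau$ from Lemma 3.3 put
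$$f_{o,\tau}(y,k)=2L(\Phi_o(y,k))+\big(c\text{-th bit of }\tau_j(q\oplus o)\big).$$
These $m$ functions have the required form, with $\lambda=2L$. For $v\in W_t$, the set $\{f_{o,\tau}>2L(v)\}$ is the disjoint union of $\{L\circ\Phi_o>L(v)\}$ and the subset of $Y_{o,v}$ with word $\tau(v)$.

Given $D$, let $w_o(v)$ be the word of $D\cap Y_{o,v}$, and let $\sigma_o$ be the injection that Lemma 3.3 provides for $w_o$. Give the function belonging to $o$ and to table number $\sigma_o(v)$ the threshold $2L(v)$. Give every remaining function a threshold above its maximum. Then (3.4) holds with
$$R=\sum_{o\in W_u}\sum_{v\in W_t}1_{\{L\circ\Phi_o>L(v)\}},$$
and this function does not depend on $D$. $\square$

**Theorem 3.5** *For $\varepsilon,\delta\in(0,1)$ there is $r_0$ with the following property. If $r\ge r_0$ and $\log r\le n^{1-\delta}$, then every $C\subseteq W_n$ has a centered separation of activity at most $r$ with at most*
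$$(1+\varepsilon)\frac{2^n}{n\log r}$$
*hyperplanes.*

*Proof.* Put $\rho=\log r$. All asymptotic statements refer to $\rho\to\infty$ and are uniform in $n\ge\rho^{1/(1-\delta)}$. Choose
$$u=\big\lceil\sqrt{\log\rho}\,\big\rceil,\quad p=u-\lceil\log\log\rho\rceil-1,\quad g=\Big\lfloor\frac{\rho-10\log\rho}{u}\Big\rfloor,\quad s=\lceil4\log\rho\rceil,\quad\eta=\frac1\rho .$$
We have $2^{u-p}\ge2\log\rho$ and $gu\le\rho$, so (3.2) holds for large $\rho$. Take $t,B,m$ as above and put $N=n-t-B$. Then
$$gp=(1-o(1))\rho,\qquad t+B\le\rho^{1+o(1)}=o(n),\qquad m=(1+o(1))2^{t+u}.$$
Write $W_n=W_N\times W_t\times W_B$, and partition $W_N$ and $W_B$ into stars by Lemma 3.1(ii). For $z\in W_B$ let $k(z)\in[B]$ be the direction of $z$ in its star.

*The arrangement.* Fix stars $X$ and $Z$ of the two partitions. For each $x\in X$, apply Proposition 3.4 to
$$D_x=\{(y,k(z)):z\in Z,\ (x,y,z)\in C\}$$
to obtain thresholds $\theta_i(x)$. Let $T_i$ be the cap (3.1) defined by $\lambda$, $\mu_i\circ k$ and $\theta_i$. The function
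$$\sum_{i=1}^m1_{T_i}-m1_U$$
equals $1_C(x,y,z)+R(y,k(z))$ on $X\times W_t\times Z$ and vanishes elsewhere.

Summing over all pairs $(X,Z)$ gives $1_C+R(y,k(z))$ on the whole cube. The second term does not depend on $x$. It is therefore a linear combination of the indicators of the $2^{t+B}$ faces $W_N\times\{(y,z)\}$, which are disjoint caps. These faces and the $m+1$ caps of each pair form a centered separation of $C$.

*Its size.* The number of caps is at most
$$(1+o(1))\frac{2^N}{N}\cdot\frac{2^B}{B}\,(m+1)+2^{t+B}=(1+o(1))\frac{2^n}{Ngp}=(1+o(1))\frac{2^n}{n\rho}.$$

*Its activity.* A vertex $x\in W_N$ lies in one star and is the center of at most one. A vertex $z\in W_B$ has distance at most $2$ from at most $2B^2$ centers. By Lemma 3.2, the activity is at most
$$4B^2(m+1)+1\le16B^22^{t+u}.$$
The logarithm of the right side equals
$$gu+s+2\log(gp)+3u+4\le\rho-4\log\rho+3u+5,$$
which is at most $\rho$ for large $\rho$. $\square$

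For very large $r$ the cube has too few coordinates for this construction, and we use a greedy one instead. It is a localized form of Johnston's argument [4]; up to reflections, the lifted stars below are special cases of his canopies.

Let $J\subseteq[N]$, and split the vertices of $W_N$ as $(x',y)$, where $y$ consists of the coordinates in $J$. A *lifted star* is a set $\{(x',v(x')):x'\in X\}$, where $X\subseteq W_{N-|J|}$ is a star and $v:X\to W_{|J|}$ is any map. If $a$ is the center of $X$, the *hull* of the lifted star is $(X\cup\{a\})\times W_{|J|}$.

**Lemma 3.6** *Let $b$ be a positive integer with $\log n\le b\le n/10$, and put $N=n-b$. Every $S\subseteq W_N$ is a disjoint union of a set of fewer than $2^{N-2b}$ points and of lifted stars with at least $n/8$ points each. They can be chosen so that no vertex lies in more than $24n\,2^{6b}$ of their hulls.*

*Proof.* Suppose $|S|\ge2^{N-2b}$. Let $S_J\subseteq W_{N-|J|}$ be the image of $S$ under deletion of the coordinates in $J$. Starting with $J=\emptyset$, add a coordinate to $J$ whenever this multiplies the density of $S_J$ by at least $3/2$. The density starts at $2^{-2b}$ or more, so the process ends with $|J|\le4b$. Thus $N'=N-|J|\ge n/2$ and $|S_J|\ge2^{N-6b}$.

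For each remaining coordinate $i$ we have $|S_J\cup(S_J\oplus e_i)|<\frac32|S_J|$. So more than half of the points of $S_J$ have their $i$-th neighbour in $S_J$, and the subgraph induced on $S_J$ has mean degree above $N'/2$. At least a third of its vertices therefore have degree at least $N'/4\ge n/8$.

A ball of radius two has at most $n^2$ points. Among these vertices we can thus choose at least $|S_J|/(3n^2)$ with pairwise distances at least $3$. The neighbours in $S_J$ of each chosen vertex form a star. Lift it by choosing one point of $S$ above each of its points.

The resulting hulls are disjoint, and the lifted stars contain at least $2^{N-6b}/(24n)$ points altogether. Remove them from $S$ and repeat. There are at most $24n\,2^{6b}$ rounds. $\square$

**Proposition 3.7** *Let $b$ be a power of $2$ with $\log n\le b\le n/10$. Every $C\subseteq W_n$ has a centered separation of activity at most $2^{11b}$ with at most $18\cdot2^n/(nb)$ hyperplanes.*

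*Proof.* Write $W_n=W_N\times W_b$, and partition $W_b$ into $2^b/b$ full stars. For such a star $Z_0$, with center $a'$, and for $\emptyset\ne Z\subseteq Z_0$, put
$$S(Z_0,Z)=\big\{x\in W_N:\{z\in Z_0:(x,z)\in C\}=Z\big\}.$$
Then $C$ is the disjoint union of the products $S(Z_0,Z)\times Z$. Decompose each $S(Z_0,Z)$ by Lemma 3.6.

For a lifted star $A=\{(x',v(x'))\}$, apply Lemma 3.2 with an integer form $\lambda$ that is injective on $W_{|J|}$, with $\mu=0$, and with $\theta(x')=\lambda(v(x'))\pm\frac12$. This gives two nested caps whose difference is $A\times Z$. Both lie in the product of the hull of $A$ with $W_b$. For a leftover point $x$, use the caps $\{x\}\times(Z\cup\{a'\})$ and $\{(x,a')\}$. Together these caps form a centered separation of $C$.

For fixed $Z_0$ the sets $S(Z_0,Z)$ are disjoint. Since $2^b\ge n$, the star $Z_0$ contributes at most
$$2\big(8\cdot2^N/n+2^b2^{N-2b}\big)\le18\cdot2^N/n$$
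caps, which gives the stated size. There are at most $2^{2b}$ pairs $(Z_0,Z)$, and the assumptions force $b\ge3$. Hence the activity is at most
$$2\cdot2^{2b}(24n\,2^{6b}+1)\le50\cdot2^{9b}\le2^{11b}.\qquad\square$$

**Theorem 3.8** *For $2\le r\le2^n$, every $C\subseteq W_n$ has a centered separation of activity at most $r$ with $O(2^n/(n\log r))$ hyperplanes. The implied constant is absolute.*

*Proof.* For $r$ below a sufficiently large absolute constant, use Proposition 2.4. For larger $r$ with $\log r\le\sqrt n$, use Theorem 3.5. In the remaining case let $b$ be a power of $2$ between $(\log r)/22$ and $(\log r)/11$. Here $n\ge\log r$ is large and $\log r>\sqrt n$, so Proposition 3.7 applies. $\square$

## 4 A Matching Lower Bound for $h(C,r)$

Small mean activity forces the caps to be small on average. We show that a cap with $K$ vertices carries little more than $n\log(1+K/n)$ bits. The starting point is Chow's observation [2] that a cap is determined by the number and the sum of its vertices.

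**Lemma 4.1** *For every $\varepsilon>0$ there is $c=c(\varepsilon)\ge0$ such that, for all $n\ge1$, the function*
$$\gamma(K)=n\big((1+\varepsilon)\log(1+K/n)+c\big)$$
*satisfies $\sum_T2^{-\gamma(|T|)}\le1$, where $T$ runs over all caps in $W_n$.*

*Proof.* Put $\beta=\sqrt{1+\varepsilon}$. The constants $c_1,c_2\ge0$ below depend only on $\varepsilon$.

Let $T$ be a cap with $K\ge1$ vertices. Reflect it as in Remark (ii) of Section 2, so that $T=\{x:\langle w,x\rangle<\theta\}$ with $w\ge0$, and read vertices as sets. Let $d_j$ be the number of members of $T$ containing $j$.

The reflection and the numbers $K,d_1,\dots,d_n$ determine $T$. Indeed, suppose that $T'\ne T$ had the same numbers. Then $\theta-\langle w,x\rangle$ would have equal sums over $T\setminus T'$ and $T'\setminus T$. But the first sum is positive and the second is not.

To estimate the $d_j$, number the coordinates so that $w_1\le\dots\le w_n$, and fix $j$ with $d_j\ge1$. The family
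$$\mathcal L=\{x\setminus\{j\}:j\in x\in T\}$$
has $d_j$ members and is closed under taking subsets. Hence each member has at most $\log d_j$ elements. For $x\in\mathcal L$ and $i\le j$, the set $x\cup\{i\}$ belongs to $T$. A set arises in this way from at most $2(1+\log d_j)$ pairs $(x,i)$. Therefore
$$\frac{d_j}{2(1+\log d_j)}\le\frac Kj .$$
Since $\beta>1$, it follows that
$$\log(1+d_j)\le\beta\log(1+K/j)+c_1,$$
and this also holds if $d_j=0$. Using $1+K/j\le(n/j)(1+K/n)$ and $n^n/n!\le4^n$, we obtain
$$\beta\sum_{j=1}^n\log(1+d_j)\le n\big((1+\varepsilon)\log(1+K/n)+c_2\big).\tag{4.1}$$

This inequality does not depend on the numbering of the coordinates. There are $2^n$ reflections and $2^n$ values of $K$, so (4.1) gives
$$\sum_{T\ne\emptyset}2^{-n((1+\varepsilon)\log(1+|T|/n)+c_2)}\le4^n\Big(\sum_{d\ge0}(1+d)^{-\beta}\Big)^n .$$
The series converges. A sufficiently large $c$ absorbs the right side and the contribution of the empty cap. $\square$

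**Proposition 4.2** *Let $r\ge2$, $0<\alpha\le1$ and $\varepsilon>0$, and put*
$$\psi=\frac{\alpha}{\log r}\Big((1+\varepsilon)\log\Big(1+\frac{r\log r}{\alpha}\Big)+c(\varepsilon)+2\Big).$$
*At most $\max\{2,2^{\psi2^n}\}$ sets $C\subseteq W_n$ satisfy $\bar h(C,r)\le\alpha2^n/(n\log r)$.*

*Proof.* Put $l=\lfloor\alpha2^n/(n\log r)\rfloor$. If $l=0$, only $\emptyset$ and $W_n$ qualify. Otherwise we may add empty caps and consider only arrangements with exactly $l$ caps and $\sum_i|T_i|\le r2^n$.

The function $\gamma$ is increasing and concave, so $\sum_i\gamma(|T_i|)\le l\,\gamma(r2^n/l)$. By Lemma 4.1, the sum of $2^{-\sum_i\gamma(|T_i|)}$ over all $l$-tuples of caps is at most $1$. Hence at most $2^{l\gamma(r2^n/l)}$ tuples have to be considered.

A set of $k$ points in $\mathbb R^l$ has at most $2\sum_{j\le l}\binom{k-1}{j}\le2k^l$ subsets that can be cut off by a hyperplane [3]. Each tuple therefore separates at most $2^{2nl}$ sets $C$. Altogether, the logarithm of the number of qualifying sets is at most
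$$nl\Big((1+\varepsilon)\log\Big(1+\frac{r2^n}{nl}\Big)+c+2\Big).$$
This expression increases with $l$, so it is at most $\psi2^n$. $\square$

**Theorem 4.3**

*(i) There is an absolute constant $\alpha_0>0$ such that, for all $n\ge1$ and $r\ge2$, all but at most $2^{2^{n-1}}$ sets $C\subseteq W_n$ satisfy*
$$\bar h(C,r)>\alpha_0\frac{2^n}{n\log r}.$$

*(ii) Let $0<\alpha<1$. If $n\to\infty$ and $r\to\infty$, the proportion of sets $C\subseteq W_n$ with $\bar h(C,r)>\alpha2^n/(n\log r)$ tends to $1$.*

*Proof.* (i) Take $\varepsilon=1$ in Proposition 4.2. Since $1+(r\log r)/\alpha\le2r^2/\alpha$, we have
$$\psi\le\alpha\big(2\log(2/\alpha)+c(1)+6\big).$$
This is at most $\frac12$ for a sufficiently small absolute $\alpha$.

(ii) Choose $\varepsilon$ with $\alpha(1+\varepsilon)<1$. Then $\psi\to\alpha(1+\varepsilon)$ as $r\to\infty$, while there are $2^{2^n}$ sets in all. $\square$

Combining this with Proposition 2.3 and Theorems 3.5 and 3.8, we obtain the answer to our question.

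**Theorem 4.4** *We have $h_n(1)=2^{n-1}$ and, uniformly for $2\le r\le2^n$,*
$$h_n(r)=\Theta\Big(\frac{2^n}{n\log r}\Big).\tag{4.2}$$
*If $r=r(n)\to\infty$ and $\log r\le n^{1-\delta}$ for a fixed $\delta>0$, then*
$$h_n(r)=(1+o(1))\frac{2^n}{n\log r}.\tag{4.3}$$
*The upper bounds are attained by centered separations. The estimates (4.2) and (4.3) also hold for $h(C,r)$ and $\bar h(C,r)$ for almost all $C\subseteq W_n$.* $\square$

## 5 Conclusions

Both general constructions of [9] are optimal for their radius, the first exactly and the second up to a constant factor. Allowing a second active unit reduces the necessary width by a factor of order $n$, and further gains are only logarithmic in the activity. With $n^a$ active units, for fixed $a>0$, the optimal width is asymptotic to $2^n/(an\log n)$. For almost all functions, every network of the unrestricted optimal width $O(2^n/n^2)$ has $2^{\Omega(n)}$ active units on average. Throughout the range of (4.3), requiring the separation to be centered does not change the leading term.

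We have not determined the leading constant in (4.2) for bounded $r\ge2$, nor for $\log r=n^{1-o(1)}$. In the latter range Theorem 4.3(ii) still gives the lower bound $1$, but the construction of Theorem 3.5 uses too many coordinates.

One may also restrict the shape of the image in other ways. The nested arrangements of [9, Proposition 2.6] map the cube into a single shortest path of $W_l$. It would be interesting to know whether compositions of $r$ nested arrangements obey the same law (4.3).
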